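# Dynamic Interval Scheduling in Time Nearly Linear in the Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for exact, unweighted interval scheduling on $m$ identical machines under insertions and removals of arbitrary intervals. An update takes amortised time $O(m\log^{c}n)$, where $n$ is the maximal number of intervals and $c$ is an absolute constant. The size of an optimal schedule, and membership in the greedy optimal set, can be queried within the same bound in the worst case. For every fixed number of machines, all operations therefore take polylogarithmic time.

## 1. Introduction

Suppose that $m$ identical machines serve a collection of jobs. Each job either runs on one machine between two prescribed times or is rejected, and a machine runs one job at a time. The interval scheduling problem asks us to accept as many jobs as possible.

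When the jobs are known in advance, a greedy rule solves the problem: scan them by finishing time and accept each job that still fits. In a *dynamic* setting, jobs arrive and are cancelled. One such event can alter every later decision of the greedy rule, so a fast algorithm has to represent the schedule implicitly.

### 1.1. Related work.

Gavruskin, Khoussainov, Kokho and Liu [7] treated one machine. Their algorithm answers membership queries in amortised time $O(\log n)$ and performs updates in amortised time $O(d\log^2 n)$. Here $d$ is the largest number of pairwise overlapping intervals, which can be as large as $n$.

The best published bounds for general instances that we know are due to Gawrychowski and Pokorski [8]. They maintain the size of an optimal set in amortised time $\tilde O(n^{1/3})$ on one machine and $\tilde O(n^{1-1/m})$ on a constant number $m\ge2$ of machines. On one machine they reach polylogarithmic time when there are only insertions or only removals. Approximate schedules are maintained in [4, 9], and the related problem of distances in dynamic interval graphs is studied in [3].

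### 1.2. Our results.

In **Theorem 15** we obtain $O(m\log^c n)$ amortised update time and $O(m\log^c n)$ worst-case query time, for every $m$ and for arbitrary unweighted intervals. This removes the factor $d$ of [7] and the polynomial dependence on $n$ of [8]. We do not optimise $c$. On one machine, [7] remains faster for queries, and for updates when $d$ is small.

We encode a set of intervals by *arcs* that wind round a circle. Only arcs that lie inside few other arcs affect the optimum. One update may expose many of these, but only $\tilde O(m)$ new ones appear per update on average. The same holds at every stage of merging two encodings. Our data structure keeps possibly outdated information about hidden arcs, and spends polylogarithmic time on each piece that is exposed and has to be corrected.

Several ingredients come from elsewhere. The merging step (Lemma 6) adapts Tiskin's multiplication of unit-Monge matrices [11], whose periodic version is developed in [6]. The lattice arguments follow Topkis [12]. The idea of retaining hidden parts of a configuration goes back to Overmars and van Leeuwen [10].

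*Organisation of the paper.* Section 2 sets up the problem. Sections 3 and 4 describe arcs and how they merge. Section 5 gives a tool for detecting exposures. Section 6 presents the main data structure.

## 2. Preliminaries

*Interval scheduling basics.* An interval $i$ has starting time $s(i)$ and finishing time $f(i)>s(i)$. Two intervals are *compatible* if one finishes strictly before the other starts. A set is *feasible* if it splits into $m$ sets of pairwise compatible intervals, or equivalently if no point lies in more than $m$ of its members. Let $\mathrm{opt}(J)$ be the largest size of a feasible subset of $J$. Interval matrices are totally unimodular, so linear programming duality gives

$$\mathrm{opt}(J)=\min_P\big(m|P|+\#\{i\in J: i\cap P=\emptyset\}\big),\tag{1}$$

where $P$ ranges over finite sets of points.

The *greedy optimal set* is obtained by scanning the intervals by finishing time and accepting each one that keeps the set feasible (compare [2, 5]). To see that it is optimal, take an optimal set $O$ that follows the greedy decisions for as long as possible. A first disagreement must be an accepted interval $i\notin O$. The leftmost overloaded point of $O\cup\{i\}$ lies in some $j\in O$ scanned after $i$, and exchanging $j$ for $i$ contradicts the choice of $O$.

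This applies to every prefix of the scan. Hence $i$ is accepted exactly when adding it to the preceding intervals increases $\mathrm{opt}$.

### 2.1. Data Structures

We work on a RAM with $O(\log n)$-bit words and only compare input times. The notation $\tilde O$ hides a fixed power of $\log n$. We use three standard deterministic tools.

* Balanced search trees support range additions and range minima in $\tilde O(1)$ time.
* Dynamic range trees support two-dimensional range sums, with $\tilde O(1)$ time per query and update [13].
* A list of at most $n$ elements can be given increasing integer labels of magnitude $n^{O(1)}$, with $O(\log n)$ amortised time and label changes per update [1].

### 2.2. Problem Setup

The set $I$ of intervals is initially empty, and $m$ is given in advance. The updates are $\mathsf{insert}(i)$ and $\mathsf{remove}(i)$. The operation $\mathsf{query}(i)$ reports whether $i$ is in the greedy optimal set, and $\mathsf{size}()$ returns $\mathrm{opt}(I)$.

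Divide the updates into phases. A phase that starts with $n_0$ intervals inserts them into an empty structure and then handles $\max(1,\lfloor n_0/2\rfloor)$ updates. Order the endpoints, putting starts before finishes at equal times and breaking other ties by insertion time. Replace the endpoints by their list labels. When labels change, remove the affected intervals and reinsert them.

At the cost of a logarithmic factor, we may thus assume that there are at most $N$ updates and that the endpoints are distinct integers in $[1,N-1]$. Here $N=n^{O(1)}$ is a power of two, and we may assume $m\le N$. We regard $i$ as the set of integers $p$ with $s(i)\le p<f(i)$. The points $0$ and $N-1$ lie in no interval.

## 3. Arcs of a Set of Intervals

### 3.1. Definition of Arcs

A *cell* is a pair $W=(a,b)$ of integers, its left and right *ends*. It is a *window* if $a\le b$, and we then identify it with the integers from $a$ to $b$. A cell $(l,r)$ *contains* $(a,b)$ if $l\le a$ and $r\ge b$. We write $W\le W'$ for the coordinatewise order. The cells $W+tN=(a+tN,b+tN)$ are the *translates* of $W$.

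The *corners* of $W$ are $W$ itself and

$$W^-=(a-1,b),\qquad W^+=(a,b+1),\qquad W^\circ=(a-1,b+1).$$

Put $\partial F(W)=F(W)-F(W^-)-F(W^+)+F(W^\circ)$.

Let $\langle x\rangle=\min(N-1,\max(0,x))$. A *piercing* of a window $(a,b)$ is an integer sequence $(P_t)_{t\in\mathbb Z}$ with

$$\langle a-tN\rangle\le P_t\le\langle b-tN\rangle .$$

Thus it picks one point of the window, modulo $N$, from each period that the window meets. Its other terms are $0$ or $N-1$. Its *cost* is the number of intervals of $J$ that contain no term.

Let $U_J(W)$ be the least cost of a piercing of $W$. This is invariant under translation and vanishes when $b-a\ge(|J|+1)N$. Every piercing can be *sorted* into a non-increasing piercing of the same cost.

**Lemma 1.** *Let $P,P'$ be sorted piercings of $W,W'$. Their termwise minimum $P\wedge P'$ and maximum $P\vee P'$ are sorted piercings of $W\wedge W'$ and $W\vee W'$, with no larger total cost. In particular, if $W\le W'$ and $P,P'$ are optimal, then $P\wedge P'$ is optimal for $W$ and $P\vee P'$ is optimal for $W'$.*

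*Proof.* The bounds on the terms are monotone in $a$ and $b$. The cost of a sorted piercing is $\sum_{i,t}[P_{t+1}<s(i)]\,[P_t\ge f(i)]$. Each summand is a non-increasing function of one term times a non-decreasing function of another, so it is submodular. ∎

An *arc* is a class of windows under translation. Its *length* is $b-a$. Ends of arcs are compared modulo $N$.

**Lemma 2.** *There is a set $T(J)$ of arcs such that $U_J(W)$ is the number of their translates containing $W$. Its left ends are the numbers $f(i)$ and its right ends are the numbers $s(i)-1$, for $i\in J$, each used exactly once.*

*Proof.* Lemma 1 for $W$ and $W^\circ$ gives $\partial U_J(W)\ge0$. Give $W$ multiplicity $\partial U_J(W)$. The first claim follows by telescoping.

The total multiplicity with left end $a$ is $U_J(a,a)-U_J(a-1,a)$. This is $1$ if $a\bmod N$ is a finishing time, and $0$ otherwise. Likewise $U_J(b,b)-U_J(b,b+1)$ indicates whether $(b+1)\bmod N$ is a starting time. ∎

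Write $L\prec R$ if every interval of $L$ finishes before every interval of $R$ finishes.

**Lemma 3.** *If $L\prec R$, then $U_{L\cup R}(a,b)=\min_{a\le z\le b}\big(U_R(a,z)+U_L(z,b)\big)$.*

*Proof.* Let $x$ be the last finishing time in $L$, or $0$ if $L$ is empty. Points above $x$ lie in no interval of $L$. If $p\le p'\le x$, every interval of $R$ containing $p$ contains $p'$.

Take an optimal sorted piercing $P$ of $(a,b)$. Among the periods met by the window, let $t$ be the first with $P_t\le x$, or the last if there is none. Put $z=tN+P_t$. The terms up to index $t$ give a piercing of $(a,z)$ that hits every interval of $R$ hit by $P$. The terms from index $t$ onwards do the same for $(z,b)$ and $L$. This proves "$\ge$".

Conversely, take piercings $P$ of $(a,z)$ and $P'$ of $(z,b)$, and let $t=\lfloor z/N\rfloor$. Then $P_t\le P'_t$. Use $P$ before index $t$, use $P'$ after it, and at index $t$ use the point of $[P_t,P'_t]$ nearest to $x$. That point lies in every interval of $R$ containing $P_t$ and every interval of $L$ containing $P'_t$. This proves "$\le$". ∎

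**Lemma 4.** *Let $\Delta=U_{J\cup\{i\}}-U_J\in\{0,1\}$. There are no windows $W_1\le W_2\le W_3\le W_4\le W_1+N$ on which $\Delta$ alternates.*

*Proof.* By periodicity we may assume that the values are $0,1,0,1$. Note that $\Delta(W)=0$ exactly when some piercing optimal for $J$ hits $i$. Choose sorted optimal piercings $P^k$ of $W_k$ with $P^1_t\in i$ and $P^3_{t'}\in i$.

Suppose $t'\le t$. By Lemma 1, $(P^2\vee P^1)\wedge P^3$ is optimal for $W_2$. Its term at $t'$ lies between $\min(P^1_t,P^3_{t'})$ and $P^3_{t'}$, and hence in $i$. This contradicts $\Delta(W_2)=1$.

Otherwise $t+1\le t'$. Shifting $P^1$ gives an optimal piercing of $W_1+N$ that hits $i$ at index $t+1$. The same argument for $W_3\le W_4\le W_1+N$ contradicts $\Delta(W_4)=1$. ∎

### 3.2. Depth

Let $X$ be a finite set of arcs. Let $n_Y(W)$ count the translates of the arc $Y$ that contain $W$. Put $U_X=\sum_{Y\in X}n_Y$, and let $d_X(W)$ count the arcs with $n_Y(W)>0$. Moving either end of $W$ outwards by $N$ reduces each positive $n_Y$ by one. Therefore

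$$U_X^*(a,b):=\min_{t\ge0}\big(mt+U_X(a,b+tN)\big)=\sum_{t\ge0}\min\big(m,d_X(a,b+tN)\big),\tag{2}$$

and this is the sum of the $m$ largest numbers $n_Y(a,b)$.

Call the $m$ longest arcs of $X$ *long*, breaking ties by left end modulo $N$. If $|X|\le m$, all arcs are long. The *depth* $D_X(W)$ of a cell is the sum of $n_Y(W)$ over the arcs that are not long. We use the subscript $J$ for $X=T(J)$. A set $X$ is *$k$-correct* for $J$ if $X$ and $T(J)$ agree on all windows with $D_J\le k$.

**Lemma 5.** *(a) If $z$ attains the minimum in Lemma 3, then $D_R(a,z)+D_L(z,b)\le D_{L\cup R}(a,b)+2m$.*

*(b) Let $X$ be $k$-correct for $J$, with $k\ge m$. Then $X$ and $T(J)$ have the same long arcs, and $U_X^*=U_J^*$. If a cell $W$ has $D_J(W)\le k$, the same translates contain it in both sets. Otherwise $D_X(W)\ge k$.*

*Proof.* If $Y$ is at least as long as $Y'$, then $n_Y\ge n_{Y'}-1$. Hence $U-U^*\le D\le U-U^*+m$.

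(a) Lemma 3, applied to windows $(a-tN,b+t'N)$, gives $U^*_{L\cup R}(a,b)\le U_R^*(a,z)+U_L^*(z,b)$. Combine this with the preceding bounds.

(b) If $|J|\le m$, then $X=T(J)$. Otherwise every window at least as long as the $m$-th longest arc has depth at most $1$, so the long arcs agree.

If $D_J(W)\le k$, all windows containing $W$ have depth at most $k$. If $D_J(W)>k$, enlarge $W$ in unit steps until its depth is exactly $k$. This is possible because ends are distinct, and it gives $D_X(W)\ge k$.

Finally, $d_J(W)\le m$ implies $U_J(W)=U^*_J(W)$ and so $D_J(W)\le m$. The same enlarging argument gives $\min(m,d_X)=\min(m,d_J)$. Now apply (2). ∎

## 4. Merging Two Sets of Arcs

### 4.1. Items and Blocks

Fix $L\prec R$ and $J=L\cup R$. We introduce *items*, each with a *label* and a *pivot*.

* Each translate $(l,r)$ of an arc of $R$ gives a *left item* with label $l$ and pivot $r$.
* Each translate $(l,r)$ of an arc of $L$ gives a *right item* with label $r$ and pivot $l-1$.
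* Each integer $x$ congruent to a finishing time of $L$ gives a left item with label $x$ and pivot $x-1$.
* Each integer $x$ congruent to a starting time of $R$ gives a right item with label and pivot $x-1$.

Items of the first two kinds are *long* if their arcs are. By Lemma 2, the left labels are distinct, and so are the right labels. Each pivot $e$ in use has one left label $l\le e+1$ and one right label $r\ge e$, and $(l,r)$ is a window.

For a cell $W=(a,b)$, an integer $z$, called a *cut*, *counts* the left items with pivot $\ge z$ and label $\le a$. It also counts the right items with pivot $<z$ and label $\ge b$. Let $H(W,z)$ be the number of items counted.

As a function of $z$, $H$ is non-increasing for $z\le a$ and non-decreasing for $z\ge b$. For $a\le z\le b$ it equals $U_R(a,z)+U_L(z,b)$. So for a window $W$,

$$U_J(W)=\min_z H(W,z),$$

and the minimum of $H$ over any range of cuts that meets $W$ is attained inside $W$.

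The *blocks* of *layer* $j$ are the ranges of cuts $[k2^j,(k+1)2^j]\subseteq[0,N]$, for $0\le j\le\log N$. We write $*$ for $[0,N]$, and we also use the *top block* $[0,2N]$. The items of a block $[p,q]$ are those with pivots in $[p,q)$.

Let $\alpha_u(a)$ count the left labels $\le a$ of a block $u$, and let $\beta_u(b)$ count its right labels $\ge b$. Let $\rho_u(W)$ be the least number of items of $u$ counted by a cut in $u$. If $u$ has halves $u_0,u_1$ and midpoint $c_u$, then

$$\rho_u=\min(\rho_{u_0}+\alpha_{u_1},\ \beta_{u_0}+\rho_{u_1}).\tag{3}$$

Define

$$\delta_u=(\alpha_{u_1}-\rho_{u_1})-(\beta_{u_0}-\rho_{u_0}),\qquad G_u=\{(a,b):\delta_u(a,b)>0\text{ or }a>c_u\}.\tag{4}$$

Thus $\delta_u$ is the minimum of $H$ over $u_0$ minus its minimum over $u_1$. In particular $\delta_u\ge0$ if $a\ge c_u$, and $\delta_u\le0$ if $b\le c_u$. Call $W$ *special* at $u$ if $W^+$ is a $\le$-minimal element of $G_u$. Special cells are *strictly nested*: their left ends strictly increase as their right ends strictly decrease.

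**Lemma 6.** *There is a set $M_u$ of windows meeting $u$ such that $\rho_u(W)$ is the number of them containing $W$. They have distinct left ends and distinct right ends, all labels of $u$. If $u$ has halves, then $G_u$ is upward closed under $\le$, and for each cell $W$:*

1. *If $W^+\notin G_u$, the first term of (3) is minimal at all corners, and $W\in M_u\iff W\in M_{u_0}$.*
2. *If $W$ is special, then $W\in M_u$ and $c_u\in W$.*
3. *Otherwise the second term is minimal at all corners, and $W\in M_u\iff W\in M_{u_1}$.*

*Proof.* In layer $0$, pair the two labels if they exist. We continue by induction.

The first bracket of $\delta_u$ counts the left labels $\le a$ of $u_1$ that are not ends of a window of $M_{u_1}$ containing $(a,b)$. The second counts the analogous right labels of $u_0$. So $\delta_u$ is non-decreasing in each coordinate, with steps of at most one.

In case 1, $\delta_u\le0$ at all corners. In case 2 we have $a\le c_u$ and $\delta_u(W^+)=1$, so $b\ge c_u$. At the other corners $\delta_u\le0$, which gives $\partial\rho_u(W)=\partial\rho_{u_0}(W)+1$. In case 3, either $a>c_u$, or $\delta_u$ is positive at $W$ or $W^\circ$. Either way $\delta_u\ge0$ at all corners.

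Hence $\partial\rho_u\ge0$, and it defines $M_u$ by telescoping. A unit step in one coordinate changes $\rho_u$ by at most one, and only at a label of $u$. This gives the claim about ends. ∎

We call the members of $M_u$ the *pairs* of $u$.

Let $K(W,z)$ be $H(W,z)$ with the long items whose pivots are outside $[0,N)$ left out. For $u\subseteq[0,N]$, the *load* of $W$ is $K_u(W)=\min_{z\in u}K(W,z)$. It is $\rho_u(W)$ plus a count of items outside $u$. Enlarging $W$ by a unit step lowers it by zero or one. We have $K_u=\min(K_{u_0},K_{u_1})$ and $\delta_u=K_{u_0}-K_{u_1}$. Moreover,

$$K(W,z)\ge D_R(a,z)+D_L(z,b),\tag{5}$$

and the two sides differ by at most $2m$ when $z\in W$.

### 4.2. The Number of Changes

Let $L$ and $R$ undergo updates, with $L\prec R$ throughout. We consider three kinds of families of *objects*:

* the arcs of $J$;
* the objects $(u,W)$ with $u$ in a fixed layer and $W\in M_u$;
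* the objects $(u,W)$ with $u$ in a fixed layer and $W$ special at $u$.

An arc *hides* another if one of its translates properly contains a translate of the other. An object $(u',(l',r'))$ *hides* a different object $(u,(l,r))$ in each of the following cases:

* $u'=u$ and $(l',r')$ contains $(l,r)$;
* $u'$ is right of $u$ and $l'\le l$, or $u'$ is left of $u$ and $r'\ge r$;
* $l'+N\le l$, or $r'-N\ge r$.

**Lemma 7.** *Among any three objects of one family that are all created, or all destroyed, by one update, one hides another.*

*Proof.* By reversing time, assume that the update inserts $i$. Suppose no object hides another. Number their cells $W_1,W_2,W_3$ so that both ends strictly increase along $W_1,W_2,W_3,W_1+N$. For arcs, this is achieved by choosing translates with left ends in $[0,N)$. For the other objects, the blocks are then in non-decreasing order.

If a $0/1$ function is non-constant on the corners of each $W_k$, list each $W_k^-$ followed by a corner of $W_k$ with the other value. This increasing list has at least three changes of value. So it includes cells $X_1\le X_2\le X_3\le X_4\le X_1+N$ with alternating values.

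*Arcs.* Apply this to $U_{J\cup\{i\}}-U_J$ to contradict Lemma 4.

For the other families, assume that $i$ joins $R$ and put $\Delta=U_{R\cup\{i\}}-U_R$. For $a\le z\le b$, the update raises $H((a,b),z)$ by $\Delta(a,z)$. If $i$ joins $L$, use the windows $(z,b)$ instead.

*Special cells.* These lie in three different blocks, since special cells of one block are nested. For each $k$, the update changes $\delta_u$ at some corner $(a_k,b_k)$ of $W_k$. That corner contains the midpoint of its block $u$, so $\Delta(a_k,z)$ is non-constant for $z\in u\cap[a_k,b_k]$. These three changes of value contradict Lemma 4.

*Pairs.* For a corner $X$ of a pair in block $u$, let $\chi(X)\in\{0,1\}$ be the increase of $\min_{z\in u\cap X}H(X,z)$. Since $\partial\rho_u(W_k)$ changes, $\chi$ is non-constant on the corners of each $W_k$. Take $X_1,\dots,X_4$ as above.

For $z'<z$, the difference $H(X,z')-H(X,z)$ is non-decreasing in $X$. So if an earlier $X_k$ has optimal cut $z$ and a later one has optimal cut $z'<z$, then both cuts are admissible and optimal for both.

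For the two cells with $\chi=0$, we can therefore choose ordered cuts that are optimal after the update. These have $\Delta=0$ and are also optimal before it. For the other two cells, choose cuts that are optimal before the update and keep all four cuts in order. These have $\Delta=1$. Again Lemma 4 is contradicted. ∎

A *life* of an object is a maximal period during which it belongs to its family.

**Lemma 8.** *Let $h\ge m$. In $\tau\le N$ updates starting from the empty set, each family has $O(h\tau\log N)$ lives during which the object at some time has depth or load at most $h$.*

*Proof.* Call such a time a *witness* of the life. At a witness, at most $\kappa=O(h)$ present objects hide the object. Indeed, in each case of the definition, all but $m$ of the hiding objects contribute a distinct arc, pair or item to its depth or load.

Append removals of all intervals, so that every life is a range $[p,q]\subseteq[1,2\tau]$. Let $\mu$ be its element divisible by the highest power $2^e$ of two. Charge the life to $(q,e)$ if it has a witness in $[\mu,q]$, and otherwise to $(p,e)$.

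The lives charged to an end $(q,e)$ share the same $\mu$. Their objects are all present throughout $[\mu,q]$, and hence at each other's witnesses. If there are $s$ of them, their hiding graph has at most $\kappa s$ edges. By Turán's theorem it has an independent set of size at least $s/(2\kappa+1)$. One update destroys all these objects, so Lemma 7 gives $s\le2(2\kappa+1)$.

Charges to beginnings are symmetric, and there are $O(\tau\log N)$ targets. ∎

## 5. Watch List Data Structure

Fix $h$ with $m\le h=\tilde O(m)$, and put $\varepsilon=4m(\log N+1)$.

Consider a complete binary tree with at most $N$ leaves. Each leaf holds left labels, right labels and $O(1)$ *marks*. A mark is a cell $(l,r)$ made of labels of its leaf, with a weight $w\ge0$. Its *value* is

$$w+\#\{\text{left labels}\le l\text{ in later leaves}\}+\#\{\text{right labels}\ge r\text{ in earlier leaves}\}+A(l)+B(r).$$

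Here $A\ge0$ is non-decreasing, $B\ge0$ is non-increasing, and both can be evaluated in $\tilde O(1)$ time. Labels have magnitude $N^{O(1)}$. A *one-sided* list has no right labels and no terms involving $r$.

**Lemma 9.** *We can maintain estimates of all marks such that*

$$\min(h,\mathrm{value})-\varepsilon\le\mathrm{estimate}\le\mathrm{value}+\varepsilon .$$

*Changing a label or mark, or finding the least estimate, takes $\tilde O(1)$ amortised time. Replacing $A$ and $B$ takes $\tilde O(m)$ time.*

*Proof.* We describe the left labels; the right labels are symmetric.

Each internal node is *refreshed* after every $m$ label changes below it. At a refresh, for $j\le\lceil h/m\rceil$, let $q_j$ be the $jm$-th smallest left label in its right child, if there is one. Let $S_j$ be the shortest suffix of the leaves of its left child with at least $h+m$ labels $\le q_j$. If there is no such suffix, take all these leaves. Replace the node's old rules by the following:

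> add $m$ to each mark in $S_j$ with $l\ge q_j$.

Treat $A$ as the right child of an extra node above the root, with $q_j=\min\{a:A(a)\ge jm\}$. This node is also refreshed when $A$ is replaced. The estimate of a mark is its weight plus all its additions.

At any time, only $O(h)$ marks in $S_j$ have $l<q_j$, because marks use labels of their own leaves. So a rule is installed or withdrawn by one range addition and $O(h)$ corrections, found by range minima on $l$. A refresh thus costs $\tilde O(m)$. A new mark is checked against $\tilde O(1)$ rules.

Each ancestor adds at most its true contribution plus $m$, which gives the upper bound.

For the lower bound, we show by induction up the tree that the additions from $k$ ancestors are at least $\min(h,\text{their true contribution})-2mk$. Consider the next ancestor, with the mark in its left child. If the mark is outside some $S_j$ with $q_j\le l$, then the lower ancestors already contribute at least $h$, and the bound is inherited. Otherwise this ancestor adds at least $\min(h,\text{its contribution})-2m$. Summing over the two sides finishes the proof. ∎

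## 6. Arc Tree Data Structure

### 6.1. Definition of Arc Tree

The *arc tree* is a complete binary tree on $[0,N)$. All nodes and blocks are allocated on first use. Let $J_v$ consist of the intervals finishing in the range of node $v$. Put

$$\Lambda=3\varepsilon,\qquad h_v=m+(2\log N+4)\Lambda\cdot\mathrm{dist}(v,\mathrm{root}),\qquad h=\Lambda+\max_v h_v .$$

Then $h=O(m\log^3N)$. Node $v$ stores a set $Q_v$ of arcs with the following invariant.

**(A1)** $Q_v$ is $h_v$-correct for $J_v$. Its arcs use only left and right ends of $T(J_v)$, each at most once.

A leaf stores $T(J_v)$. For an internal node, let $L,R$ be the sets of its children. Its *stored items* are defined as in Section 4.1, with the children's sets $Q$ in place of $T(L)$ and $T(R)$. For each block $u\subseteq[0,N]$ it keeps two sets of cells.

* The *chain* $C_u$ consists of strictly nested cells that were once special at $u$. A cell of $C_u$ is *active* while both its ends are stored labels of $u$, and $u$ is then a *home* of that cell. The *pool* of $u$ consists of the cells with a home inside or equal to $u$.
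* The set $Z_u$ is a subset of the pool with distinct left ends and distinct right ends. A cell leaving the pool is immediately deleted from $Z_u$.

In layer $0$, both sets consist of the cell formed by the two stored labels, if both exist. A pool cell is *pending* at $u$ if no cell of $Z_u$ both contains it and shares an end with it.

A hat denotes a quantity computed from stored data. Thus $\hat\rho_u(W)$ counts the cells of $Z_u$ containing $W$, and $\hat K_u$ adds the stored outside items as in the definition of load. Formula (4) defines $\hat\delta_u$ and $\hat G_u$, and so the *provisionally special* cells. For the top block we use $Z_*$ and $Z_*+N$ in the two halves. As in Lemma 6, $\hat\delta_u$ is monotone, and the ends of provisionally special cells are stored labels of $u$.

Let $\tilde\rho_u$ be the right side of (3) evaluated with hats, and let $\tilde K_u=\min(\hat K_{u_0},\hat K_{u_1})$. In layer $0$, tildes mean the same as hats.

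All these functions can be evaluated in $\tilde O(1)$ time by range sums. In particular, translates are counted by summing $\lfloor(a-l)/N\rfloor$ over $l\le a$, which is a range sum in the coordinates $(l,\ l\bmod N)$.

**Lemma 10.** *The provisionally special cells of a block can be listed from the outermost inwards in $\tilde O(1)$ time each. Call a cell a mismatch at $u$ if it is active in $C_u$ or provisionally special at $u$, but not both. In $\tilde O(1)$ time per change of stored data, we can maintain at most two mismatches such that every mismatch is contained in one of them.*

*Proof.* To find the cell after $(l,r)$, find the least $a$ with $(a,r)\in\hat G_u$, and then the least $b$ with $(a,b)\in\hat G_u$. The next cell is $(a,b-1)$. If there is no least $b$, the list ends. Start with $r=+\infty$. Binary search suffices, since the labels of a block have magnitude $O(N^2)$.

Let $(l_j,r_j)$ be the active cells, outermost first, and put $r_0=+\infty$. The two lists agree up to position $k$ exactly when, for all $j\le k$,

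$$\hat\delta_u(l_j-1,r_{j-1})\le0,\qquad\hat\delta_u(l_j,r_j+1)>0,\qquad\hat\delta_u(l_j,r_j)\le0 .$$

These test cells are nested. So a change of one label, or of one cell in $Z_{u_0}$ or $Z_{u_1}$, adds $\pm1$ to a suffix of the test values. A change of one active cell replaces $O(1)$ tests. A balanced tree therefore finds the longest common prefix.

From each list take the first cell after this prefix, and keep it if it is a mismatch. If it is not, it occurs later in the other list. It is then contained in that list's first remaining cell, which is a mismatch. ∎

For each layer $j\ge1$ we keep the following watch lists.

* One *chain list* marks the mismatches from Lemma 10.
* For each $j'\le j$, one *pending list* marks a cell at each block $u'$ of layer $j'$. This is the outermost cell with home $u'$ that is pending at the layer-$j$ block above $u'$, if there is one.

The leaves of a list are the blocks of one layer, with their stored labels. A mark at block $u$ has weight $\tilde\rho_u$. The functions $A,B$ count the stored items with pivots outside $[0,N)$ that are not long. Hence the value of the mark is $\tilde K_u$. Marks are withdrawn before the data defining them change, and recomputed afterwards.

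Call a cell $W$ *central* if $W^+\notin\hat G_{\rm top}$ and $W^++N\in\hat G_{\rm top}$. Call a cell of $Z_*$ *extreme* if it uses one of the $h$ smallest stored left labels, or $h$ largest stored right labels, of $*$. The *candidate set* $Y_v$ consists of the arcs of the following windows:

* the cells of $Z_*$ that are central or not extreme;
* the central windows $W$ for which $W+N$ is among the first $h$ provisionally special cells of the top block.

At most three candidates share a right end.

Finally, $v$ keeps a one-sided *output list*. Translate each arc of $Y_v\cup Q_v$ so that its right end is in $[0,N)$, and store its left end as a label at the leaf given by that right end. The marks are the arcs of $Y_v\triangle Q_v$, with weight zero. The function $A(l)$ counts the translates of non-long arcs of $Y_v$ with left end $\le l$ and right end $\ge N$.

### 6.2. Maintaining Arc Tree

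*The operations $\mathsf{insert}(i)$ and $\mathsf{remove}(i)$.* Update the leaf of $f(i)$. Then perform the following at each ancestor $v$, from the bottom up. Put $\eta_j=h_{v'}-1-2j\Lambda$, where $v'$ is a child of $v$.

1. If $i$ was removed, delete from $Q_v$ any arc with left end $f(i)$ or right end $s(i)-1$. Update the stored items, deletions first. Replace $A,B$ in the chain and pending lists.
2. For $j=1,\dots,\log N$:
   * **(a)** While the chain list has a mark $W$, at block $u$, with estimate at most $\eta_j+\Lambda+\varepsilon$: if $W$ is active in $C_u$, discard it. Otherwise add it to $C_u$ and discard the cells not strictly nested with it.
   * **(b)** While a pending list has a mark $W$ with estimate at most $\eta_j+\varepsilon$: let $u$ be its block in layer $j$. Find a pair $W'\in M_u$ that contains $W$ and shares an end with it. Delete the cells of $Z_u$ sharing an end with $W'$, and add $W'$.
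3. Update $Y_v$ and the output list.
4. While the output list has a mark $W$ with estimate at most $h_v+m+\varepsilon$: if $W\in Q_v$, delete it. Otherwise delete the arcs of $Q_v$ sharing an end with $W$, and add $W$.

### 6.3. Correctness of the update operations

Assume that the children of $v$ satisfy (A1). By (5) and Lemma 5(b):

**($\star$)** If $K(W,z)\le\eta_0+1$, the cut $z$ counts the same stored and true items for $W$.

**Lemma 11.** *After layer $j$ is processed, each of its blocks $u$ satisfies:*

**(A2)** *For $j\ge1$, the active cells of $C_u$ agree with the special cells wherever $K_u\le\eta_j+\Lambda$.*

**(A3)** *$Z_u$ agrees with $M_u$ wherever $K_u\le\eta_j$, and $\min(\eta_j,\hat K_u)=\min(\eta_j,K_u)$.*

*Steps 2(a) and 2(b) add only true special cells and true pairs, respectively, of load at most $h$. Apart from deletions caused by leaving a pool, they delete only false ones. The search in step 2(b) takes $\tilde O(1)$ time.*

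*Proof.* The first part of (A3) implies the second. If $K_u(W)\le\eta_j$, then $\hat K_u(W)=K_u(W)$ by ($\star$). Otherwise enlarge $W$ until its load is exactly $\eta_j$.

In layer $0$, the values of $K$ at the two cuts of a block differ by at most one, so ($\star$) gives (A3).

Let $j\ge1$. If either $K_u(W)$ or $\tilde K_u(W)$ is below $\eta_{j-1}$, then (A3) for the halves shows that they are equal. Moreover, on all cells containing $W$, we have $\tilde\rho_u=\rho_u$, and $\hat\delta_u$ has the sign of $\delta_u$.

*Step 2(a).* A processed mark has value at most $\eta_j+\Lambda+2\varepsilon<\eta_{j-1}$. So it is provisionally special exactly when it is special. The step thus adds true cells and discards false ones, and it terminates. At termination, Lemmas 9 and 10 exclude any mismatch of load at most $\eta_j+\Lambda$. This proves (A2).

*Two properties of the pool.* Let $K_u(W)\le\eta_j+\Lambda$.

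(i) If $W\in M_u$, then $W$ has a home $u'\subseteq u$ with $K_{u'}(W)=K_u(W)$. To see this, descend by cases 1 and 3 of Lemma 6 until $W$ is special or layer $0$ is reached. The load is preserved, so (A2) or (A3) applies there.

(ii) If $W$ is in the pool of $u$, then some pair of $M_u$ contains $W$ and shares an end with it. It suffices to show that $\rho_u(W^\circ)<\rho_u(W)$. Let $u'$ be a home of $W$, and let $z\in u$ be an optimal cut for $W$.

If $z\in u'$, then $K_{u'}(W)=K_u(W)$, so $W\in M_{u'}$. Passing to $W^\circ$ lowers $\rho_{u'}$ and therefore $\rho_u$. If $z\notin u'$, then $z$ counts one of the two stored items of $u'$ that supply the ends of $W$. By ($\star$) this item is true, and it is not counted for $W^\circ$.

*Step 2(b).* A processed mark has load at most $\eta_j+2\varepsilon$ at its home, and hence at $u$. By (ii), $W'$ exists. For $W=(l,r)$, we find it by binary search on $\rho_u(l,b)-\rho_u(l-1,b)$ for $b\ge r$, or on $\rho_u(a,r)-\rho_u(a,r+1)$ for $a\le l$. These values are available through $\tilde\rho_u$. By (i), $W'$ is in the pool. It is not yet in $Z_u$, because $W$ is pending. The cells deleted with its addition are false, so the loop terminates.

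Suppose that $Z_u$ and $M_u$ then disagree on a cell of load at most $\eta_j$, and take an outermost such cell $W$. If $W\in M_u$, the cells of $Z_u$ containing it are other true pairs and share no end with it. By (i), $W$ is pending and has load at most $\eta_j$ at a home, so the loop would continue. If $W\notin M_u$, then (ii) gives a true pair that properly contains $W$ and shares an end with it. Both would belong to $Z_u$, which is impossible. ∎

**Lemma 12.** *After step 3, $Y_v$ is $(h_v+\Lambda)$-correct. Step 4 restores (A1). Only true arcs of depth at most $h$ are added to $Q_v$, and only false arcs are deleted.*

*Proof.* Put $\eta=\eta_{\log N}=h_v+4\Lambda-1$. Let $E_t(X)$ be the minimum of $H(X,z)$ over $z\in[tN,(t+1)N]$. Then

$$\delta_{\rm top}(X-tN)=E_t(X)-E_{t+1}(X),\qquad E_t(X)=K_*(X-tN)+\lambda_t(X),$$

where $\lambda_t$ counts the long items outside period $t$. The same identities hold with hats and the same $\lambda_t$, and $|\lambda_t-\lambda_{t+1}|\le m$. So (A3) gives:

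**($\star\star$)** If $K_*(X)<\eta-m$, then $\hat\delta_{\rm top}$ and $\delta_{\rm top}$ have equal signs at $X$ and at $X+N$.

Let $W$ be a window of depth at most $h_v+\Lambda$. Translate it so that $W^+\notin G_{\rm top}$ and $W^++N\in G_{\rm top}$. Recall that $\delta_{\rm top}\ge0$ on $G_{\rm top}$ and $\delta_{\rm top}\le0$ off it. Hence $E_0(W^+)=U_{J_v}(W^+)$, and $U_{J_v}=\min(E_{-1},E_0)$ at all corners of $W$. By Lemma 6,

$$W\in T(J_v)\iff W\in M_*\ \text{ or }\ W+N\text{ is special at the top block}.\tag{6}$$

The choice of translate also ensures that $W^+$ meets $[0,N]$, so it has an optimal cut in the intersection. Lemma 5(a) and the remark after (5) give

$$K_*(W)\le h_v+\Lambda+4m+1<\eta-m .$$

Thus ($\star\star$) applies to every cell containing $W$. It follows that $W$ is the only central translate of its arc. Both conditions in (6) also agree with their stored versions.

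The provisionally special cells containing $W+N$ are true pairs of the top block. There are at most $K_*(W)+m<h$ of them, so listing $h$ cells suffices.

Suppose $W+tN\in Z_*$ with $t>0$. The stored right labels of $*$ that are at least its right end, when translated by $-tN$, are counted in $\hat K_*(W)$ unless they are long. So $W+tN$ is extreme and supplies no candidate. The case $t<0$ is symmetric. This proves the first claim.

A mark processed in step 4 has $D_{Y_v}(W)\le h_v+m+2\varepsilon+3<h_v+\Lambda$. By Lemma 5(b), its true depth is at most $h_v+\Lambda$, so it is a candidate exactly when it is a true arc. Together with Lemma 2, this proves the claims about additions and deletions, and termination.

If an arc of $Y_v\triangle Q_v$ of depth at most $h_v$ remained, take a longest one. All arcs of $Y_v\cup Q_v$ properly containing it are true. Its value is therefore at most $h_v+m$, and the loop would continue. ∎

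### 6.4. Complexity

**Lemma 13.** *A sequence of $\tau\le N$ updates takes $\tilde O(m\tau)$ time.*

*Proof.* Let $\tau_v$ be the number of updates to $J_v$.

By Lemma 12, an arc is added to $Q_v$ at most once per life. By Lemma 8, $Q_v$ changes $\tilde O(m\tau_v)$ times. This bound depends only on the true sets, so it does not compound up the tree. Applied to the children, it bounds the changes of stored items at $v$ by $\tilde O(m\tau_v)$.

By Lemma 11, a special cell is added to its chain at most once per life, since inactive cells are retained. So the chains change $\tilde O(m\tau_v)$ times. An item change activates or deactivates at most one cell per layer, so the same bound holds for the pools.

A pair is added to $Z_u$ again within one life only after leaving the pool. Hence the bound also holds for the sets $Z_u$.

Each of these changes affects $\tilde O(1)$ range structures, marks and pending cells, because a label belongs to at most one active cell per layer. Each therefore costs $\tilde O(1)$ amortised time.

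The set $Y_v$ differs from the arcs of $Z_*$ in $O(h)$ places. Recomputing these and replacing the functions $A,B$ takes $\tilde O(m)$ time per visit to $v$. Finally, $\sum_v\tau_v=\tau(\log N+1)$. ∎

### 6.5. The query operations

**Lemma 14.** *For any prefix $J$ of $I$ in finishing order, $\mathrm{opt}(J)$ can be computed in $\tilde O(m)$ worst-case time.*

*Proof.* For $0\le y<N$ put $g_J(y)=U_J^*(y,N-1)$. By (1), $g_J(N-1)=\mathrm{opt}(J)$. The function $g_J$ is non-decreasing. It varies by at most $m$, the price of one further unrestricted point. We represent it by its at most $m+1$ steps.

Extend it by $g_J(y+tN)=g_J(y)+mt$. For $L\prec R$ and $0\le y<N$, Lemma 3 gives

$$g_{L\cup R}(y)=\min_{z\ge y}\big(g_L(z)+U_R(y,z)\big).\tag{7}$$

The prefix is a union of $O(\log N)$ sets $J_v$. We apply (7) to these in order, starting from $g_\emptyset(y)=0$ for $0\le y<N$. Formula (7) depends on $U_R$ only through $U_R^*$. By Lemma 5(b), we may use $U_{Q_v}$ in its place.

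Let $\ell$ be the length of the $m$-th longest arc of $Q_v$, or $0$ if there is none. Replacing $z$ by $z+N$ changes the objective by $m-d_{Q_v}(y,z)$. This is positive if $z-y>\ell$, and non-positive if $z-y\le\ell-N$. So it suffices to consider the $O(1)$ periods meeting $(\ell-N,\ell+2N)$. Within each step of $g_L$, the last $z$ is best. This leaves $O(m)$ choices of $z$.

Each choice gives a function of $y$, taken to be infinite for $y>z$. For $z<z'$, the difference $U_{Q_v}(y,z)-U_{Q_v}(y,z')$ is non-decreasing in $y$. So $z'$ is at least as good as $z$ on a suffix of the values of $y$. A stack and binary searches compute the lower envelope with $\tilde O(m)$ evaluations. Further binary searches find its at most $m+1$ steps. ∎

The operation $\mathsf{size}()$ applies Lemma 14 to $I$. The operation $\mathsf{query}(i)$ compares the optima of the prefixes ending just before $i$ and at $i$. With the reduction in Section 2.2, Lemmas 11–14 yield our theorem.

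**Theorem 15.** *There is an absolute constant $c$ with the following property. For every $m\ge1$, the arc tree solves the dynamic unweighted interval scheduling problem on $m$ identical machines exactly and deterministically. Starting from the empty set, $\mathsf{insert}$ and $\mathsf{remove}$ take $O(m\log^c n)$ amortised time, and $\mathsf{query}$ and $\mathsf{size}$ take $O(m\log^c n)$ worst-case time, where $n\ge2$ bounds the number of intervals present.*

**Remark.** One update can expose many outdated arcs, so the analysis does not give this update bound in the worst case. We also leave open whether the linear dependence on $m$ is necessary.
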